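\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{ON THE ASYMPTOTICALLY EXACT STEP-SIZE REGION OF THE DOUBLY STOCHASTIC
PRIMAL-DUAL HYBRID GRADIENT METHOD}
\author{Claude}
\date{Autonomous unpublished manuscript}

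\begin{document}
\maketitle

\begin{abstract}
We study the doubly stochastic primal--dual hybrid gradient method (DSPDHG) of Xiao and
Liu, which solves block-separable saddle-point problems by updating random sets of primal
and dual blocks. Its $\mathcal O(1/K)$ rate is known when a normalized step size $\gamma$
is below $1/2$. One-sided methods need only $\gamma<1$, and $\gamma=0.99$ has been used in
experiments with DSPDHG. We prove that the true threshold tends to $1/\sqrt2$ as the
sampling probabilities tend to zero. More generally, for arbitrary samplings and block
step sizes with second-moment constants $\alpha$ and $\beta$, the limiting region of
admissible step sizes is, up to its boundary, $\max\{\alpha,\beta\}+2\alpha\beta<1$. Inside
this region, with an explicit margin linear in the sampling probabilities, we prove the
$\mathcal O(1/K)$ rate for the expected restricted gap, almost sure convergence of the
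iterates, and linear convergence without restarts under quadratic growth of the smoothed
gap. Outside it, the expected gap can grow exponentially on strongly convex--concave
quadratic problems. A margin of linear order is necessary. With $\gamma=0.99$ the iterates
can diverge almost surely.
\end{abstract}

\section{Introduction}

The primal--dual hybrid gradient method (PDHG) \cite{CP} solves composite convex problems
using only matrix--vector products and proximal mappings. Its stochastic version SPDHG
\cite{CERS,AFC} lowers the cost of an iteration by updating a random set of dual blocks.
For the problem
\begin{equation}\label{eq:primal}
\min_{x=(x_1,\dots,x_m)}\ \sum_{i=1}^n f_i\Bigl(\sum_{j=1}^m A_{ij}x_j\Bigr)+\sum_{j=1}^m g_j(x_j),
\end{equation}
Xiao and Liu \cite{XL} introduced a doubly stochastic version, DSPDHG, which samples the
primal blocks as well.

Suppose that each iteration uses $s$ primal and $r$ dual blocks, with uniform inclusion
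probabilities $p=s/m$ and $q=r/n$ and with scalar step sizes $\tau,\sigma$. Let
$\Lambda_{r,s}$ be the largest norm of a submatrix of $A$ formed by $r$ block rows and $s$
block columns, and put
\begin{equation}\label{eq:gamma}
\gamma:=\Lambda_{r,s}\sqrt{\frac{\tau\sigma}{pq}} .
\end{equation}
(This quantity is called $\gamma_1^2$ in \cite{XL}.) The $\mathcal O(1/K)$ rate of
\cite[Theorem~4.6]{XL} and the linear rate of the restarted method in
\cite[Theorem~5.5]{XL} both assume $\gamma<1/2$. For PDHG and SPDHG, $\gamma<1$ is enough.
Xiao and Liu observe that the constant $1$ works well in practice \cite[Remark~3.5]{XL},
and their experiments use $\gamma=0.99$. This leaves a question: how large may the step
sizes be when both sides are sampled?

We answer it for small sampling probabilities, the regime in which an iteration is much
cheaper than a full update. The threshold is $1/\sqrt2$. The full answer involves two
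constants $\alpha$ and $\beta$, defined in \eqref{eq:eso}, which bound the second moments of
the dual and the primal extrapolation. In the setting above one can take
$\alpha=\beta=\gamma^2$. Define
\[
\Psi(\alpha,\beta):=\max\{\alpha,\beta\}+2\alpha\beta .
\]

The difficulty lies in two cross terms, each of which pairs an extrapolation with the
proximal step that it perturbs. Young's inequality bounds them at the price of the
constant $1/2$. To do better we compare each proximal step with a \emph{companion point},
which solves a proximal saddle problem in which the sign of the coupling is reversed. The
reversal makes the remainder of the comparison telescope, up to an error proportional to
the sampling probabilities. The companion point occurs only in the analysis, and the
algorithm is unchanged.

Our contributions are the following.

\paragraph{General convex problems}
Let $\underline p$ and $\bar p$ be the smallest and the largest primal inclusion
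probability, and let $\bar q$ be the largest dual one. For arbitrary samplings and block
step sizes, Theorem~\ref{thm:main} gives the $\mathcal O(1/K)$ rate and almost sure
convergence of the iterates whenever
\[
\sqrt\alpha+(1-\underline p)\sqrt\beta<1
\qquad\text{or}\qquad
\Psi\bigl((1+2\bar q)\alpha,\beta\bigr)<1-\tfrac52\bar p .
\]
The first condition replaces $\gamma<1/2$ by $\gamma<1/(2-p)$ for all $p$ and $q$. The
second is the main result. It allows $\gamma=0.60$ for $p=q=0.1$ and $\gamma=0.696$ for
$p=q=0.01$, and in the limit it doubles the admissible product $\tau\sigma$.

\paragraph{Linear convergence without restarts}
For the same step sizes, quadratic growth of the smoothed gap makes the iterates
themselves converge linearly (Theorem~\ref{thm:linear}). If the growth condition holds
only on bounded sets, a linear rate still holds almost surely, with no assumption on the
trajectory.

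\paragraph{Sharpness}
Whenever $\Psi(\alpha,\beta)>1$, there are quadratic problems with arbitrarily small
sampling probabilities on which the expected gap is unbounded (Theorem~\ref{thm:sharp}).
The best constant that can replace $1/2$ for all $p,q\le\pi$ lies between
$1/\sqrt2-9\pi/4$ and $1/\sqrt2-\pi/50$ (Corollary~\ref{cor:constant}). The rule
$\gamma=0.99$ diverges almost surely on a bilinear problem given by a large Hadamard matrix
(Proposition~\ref{prop:as}). We do not determine the exact threshold for a fixed pair
$(p,q)$.

\smallskip
\textbf{Related work.}
The closest work is \cite{XL}. We take from it the algorithm, the weighted norm and the
general shape of the Lyapunov function. Its Remark~3.4 anticipates an extension to
nonuniform samplings through expected separable overapproximation (ESO) inequalities, which
were brought to SPDHG in \cite{CERS}. For SPDHG, almost sure convergence, the
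$\mathcal O(1/K)$ rate for the expected gap, and linear convergence under metric
subregularity are proved in \cite{AFC}; see \cite{GDE} for almost sure convergence with
arbitrary samplings. Once our descent inequality is available, we derive its consequences
along the lines of \cite{AFC,CoP}. For deterministic PDHG the classical condition has been
relaxed to $\tau\sigma\|A\|^2<4/3$ \cite{HMXY,BUG}. Other methods that sample both sides
appear in \cite{YLY,Val,HJA}; they use different updates and parameter rules. To our
knowledge, neither a larger step-size range nor a divergent example was known for DSPDHG.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} recalls the algorithm
and states a one-step identity and the step-size conditions. Sections~\ref{sec:convex}
and~\ref{sec:linear} prove sublinear and linear convergence, and Section~\ref{sec:sharp}
contains the counterexamples.

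\section{Preliminaries}\label{sec:prelim}

\subsection{The saddle-point problem}

Let $\mathcal X=\prod_{j=1}^m\mathcal X_j$ and $\mathcal Y=\prod_{i=1}^n\mathcal Y_i$ be
products of finite-dimensional Euclidean spaces, let $\mathcal Z=\mathcal X\times\mathcal Y$,
and let $A=(A_{ij}):\mathcal X\to\mathcal Y$ be linear. With $g(x)=\sum_jg_j(x_j)$ and
$f^*(y)=\sum_if_i^*(y_i)$, the saddle function of \eqref{eq:primal} is
\[
\Phi(x,y)=g(x)+\ip{Ax}{y}-f^*(y).
\]

\begin{assumption}\label{ass:basic}
All $f_i$ and $g_j$ are proper, closed and convex, and the set $\mathcal Z^\star$ of saddle
points of $\Phi$ is nonempty.
\end{assumption}

For $z=(x,y)$ put
\[
h(z):=g(x)+f^*(y),\qquad Jz:=(A^\top y,-Ax),\qquad F:=\partial h+J .
\]
The operator $J$ is skew-symmetric, $F$ has a closed graph, and
$\mathcal Z^\star=F^{-1}(0)$.

\subsection{Proximal mappings and samplings}

Let $\prox_\varphi=(I+\partial\varphi)^{-1}$. We use two standard facts \cite{BC}. First,
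$\prox_\varphi$ is firmly nonexpansive: if $\omega=\prox_\varphi(w')-\prox_\varphi(w)$, then
\begin{equation}\label{eq:firm}
\|\omega\|^2\le\ip{\omega}{w'-w},\qquad\text{and hence}\qquad
\max\{\|\omega\|,\|w'-w-\omega\|\}\le\|w'-w\| .
\end{equation}
Second, if $L$ is skew-symmetric, then $\partial\varphi+L$ is maximal monotone, so
$(I+\partial\varphi+L)^{-1}$ is single-valued and defined everywhere.

The sets $S^1,S^2,\ldots\subseteq[m]$ are copies of a random set $S$, the sets
$T^1,T^2,\ldots\subseteq[n]$ are copies of a random set $T$, and all of them are
independent. The laws of $S$ and $T$ are arbitrary, except that $p_j:=\mathbb P(j\in S)$ and
$q_i:=\mathbb P(i\in T)$ are positive. We write $I_S$ and $I_T$ for the orthogonal
projections onto the sampled blocks, and set
\[
P=\diag(p_jI),\qquad Q=\diag(q_iI),\qquad \Pi=\diag(P,Q),
\]
\[
\underline p=\min_jp_j,\qquad \bar p=\max_jp_j,\qquad \bar q=\max_iq_i,\qquad
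\underline\pi=\min_{i,j}\{p_j,q_i\}.
\]
The positive step sizes are collected in $\tau=\diag(\tau_jI)$ and
$\sigma=\diag(\sigma_iI)$.

\subsection{The weighted norm and the gap functionals}

Write $\|w\|_M^2=\ip{Mw}{w}$. As in \cite{XL}, we use the norm
$\|z\|_V^2:=\|x\|^2_{\tau^{-1}P^{-1}}+\|y\|^2_{\sigma^{-1}Q^{-1}}$ and, for
$\bar z\in\dom h$, the gap kernel
\begin{equation}\label{eq:H}
H(\bar z,z):=\Phi(\bar x,y)-\Phi(x,\bar y)=h(\bar z)-h(z)-\ip{J\bar z}{z}.
\end{equation}
The restricted gap and the smoothed gap are
\[
G_B(\bar z):=\sup_{z\in B}H(\bar z,z),\qquad
G_\mu(\bar z,\dot z):=\sup_{z\in\mathcal Z}\Bigl\{H(\bar z,z)-\frac\mu2\|z-\dot z\|_V^2\Bigr\}.
\]
The subgradient inequality gives
\begin{equation}\label{eq:Hsub}
H(\bar z,z)\le\ip{\rho}{\bar z-z}\qquad\text{for all }\rho\in F(\bar z),\ z\in\mathcal Z .
\end{equation}
If $z^\star\in\mathcal Z^\star$, then $-Jz^\star\in\partial h(z^\star)$. Therefore
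$H(\bar z,z^\star)=h(\bar z)-h(z^\star)+\ip{Jz^\star}{\bar z-z^\star}$ is a sum of
nonnegative functions of the individual blocks of $\bar z$.

\section{The DSPDHG Algorithm}\label{sec:alg}

The method \cite[Algorithm~3.1]{XL} starts from a deterministic point
$z^0=(x^0,y^0)\in\dom h$ with $\bar y^0=y^0$. For $k\ge0$ it sets
\begin{equation}\label{eq:alg}
\begin{aligned}
\hat x^{k+1}&=\prox_{\tau g}(x^k-\tau A^\top\bar y^k),&
x^{k+1}&=x^k+I_{S^{k+1}}(\hat x^{k+1}-x^k),\\
\bar x^{k+1}&=x^k+P^{-1}(x^{k+1}-x^k),\\
\hat y^{k+1}&=\prox_{\sigma f^*}(y^k+\sigma A\bar x^{k+1}),&
y^{k+1}&=y^k+I_{T^{k+1}}(\hat y^{k+1}-y^k),\\
\bar y^{k+1}&=y^{k+1}+Q^{-1}(y^{k+1}-y^k).
\end{aligned}
\end{equation}
The proximal mappings act blockwise, and only the sampled blocks of
$\hat z^{k+1}=(\hat x^{k+1},\hat y^{k+1})$ are computed. The ergodic average is
$Z^K:=\frac1K\sum_{k=1}^Kz^k$.

Let $\mathcal F_k$ be generated by $S^1,T^1,\dots,S^k,T^k$, and let $\mathcal F_{k+1/2}$ be
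generated by these sets and $S^{k+1}$. We write
\[
\E_k:=\E[\,\cdot\mid\mathcal F_k],\qquad [w]_k:=(\E_k\|w\|^2)^{1/2}.
\]
Every iterate takes finitely many values, so all expectations below exist.

The substitution $x=\tau^{1/2}x'$, $y=\sigma^{1/2}y'$ turns \eqref{eq:alg} into the same
method with unit step sizes and with the coupling
\[
\hat A:=\sigma^{1/2}A\tau^{1/2}.
\]
It preserves $H$ and $\|\cdot\|_V$. \emph{In all lemmas and proofs we therefore take unit
step sizes}, so that $A=\hat A$ and $\|\cdot\|_V=\|\cdot\|_{\Pi^{-1}}$.

\subsection{A one-step identity}

Define the full steps and the contributions of the two extrapolations by
\[
u^k:=\hat x^{k+1}-x^k,\qquad v^k:=\hat y^{k+1}-y^k,\qquad d^k:=(u^k,v^k),
\]
\[
a^k:=-A^\top(\bar y^k-y^k),\qquad b^k:=A(\bar x^{k+1}-x^k).
\]
Then $a^0=0$ and
\begin{equation}\label{eq:ab}
\hat z^{k+1}=\prox_h\bigl(z^k-Jz^k+(a^k,b^k)\bigr),\quad
b^k=AP^{-1}I_{S^{k+1}}u^k,\quad
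a^{k+1}=-A^\top Q^{-1}I_{T^{k+1}}v^k .
\end{equation}
The vectors $a^k,u^k$ are $\mathcal F_k$-measurable, the vectors $b^k,v^k$ are
$\mathcal F_{k+1/2}$-measurable, and
\begin{equation}\label{eq:means}
\E_kb^k=Au^k,\qquad \E[a^{k+1}\mid\mathcal F_{k+1/2}]=-A^\top v^k .
\end{equation}
The optimality conditions of the proximal steps are
\begin{equation}\label{eq:opt}
a^k-u^k-A^\top y^k\in\partial g(\hat x^{k+1}),\qquad
b^k-v^k+Ax^k\in\partial f^*(\hat y^{k+1}).
\end{equation}
Equivalently, $\rho^k:=(a^k,b^k)-d^k+Jd^k\in F(\hat z^{k+1})$. For a saddle point $z^\star$
we put
\[
\Xi_k:=\ip{\rho^k}{\hat z^{k+1}-z^\star},
\]
which is nonnegative by \eqref{eq:Hsub}.

\begin{lemma}\label{lem:identity}
Suppose Assumption~\ref{ass:basic} holds. For all $z^\star\in\mathcal Z^\star$ and $k\ge0$,
\begin{multline}\label{eq:identity}
\E_k\bigl[\|z^{k+1}-z^\star\|_V^2+2\Xi_k\bigr]-\|z^k-z^\star\|_V^2\\
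=\E_k\bigl[2\ip{a^k}{u^k}+2\ip{b^k}{v^k}-\|d^k\|^2+2\ip{a^k-a^{k+1}}{x^k-x^\star}\bigr].
\end{multline}
\end{lemma}

\begin{proof}
Each block moves by the corresponding block of $d^k$ with its inclusion probability, and
otherwise stays fixed. Hence
\[
\E_k\|z^{k+1}-z^\star\|_V^2-\|z^k-z^\star\|_V^2=\E_k\bigl[2\ip{d^k}{z^k-z^\star}+\|d^k\|^2\bigr].
\]
Since $\hat z^{k+1}=z^k+d^k$ and $\ip{Jd^k}{d^k}=0$, we also have
\begin{align*}
\Xi_k={}&\ip{a^k}{u^k}+\ip{b^k}{v^k}-\|d^k\|^2-\ip{d^k}{z^k-z^\star}\\
&+\ip{a^k+A^\top v^k}{x^k-x^\star}+\ip{b^k-Au^k}{y^k-y^\star}.
\end{align*}
Add $2\E_k\Xi_k$ to the first identity and use \eqref{eq:means}.
\end{proof}

\subsection{Step-size conditions}

Let $\alpha,\beta>0$ satisfy the ESO-type inequalities
\begin{equation}\label{eq:eso}
\E\|\hat A^\top Q^{-1}I_Ty\|^2\le\alpha\|y\|^2,\qquad
\E\|\hat AP^{-1}I_Sx\|^2\le\beta\|x\|^2\qquad\text{for all }x,y .
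\end{equation}
Jensen's inequality, and \eqref{eq:eso} applied to $Qy$ and $Px$, give
\begin{equation}\label{eq:eso2}
\|\hat A\|^2\le\min\{\alpha,\beta\},\qquad
\E\|\hat A^\top I_Ty\|^2\le\bar q^2\alpha\|y\|^2,\qquad
\E\|\hat AI_Sx\|^2\le\bar p^2\beta\|x\|^2 .
\end{equation}

\begin{assumption}\label{ass:steps}
The inequalities \eqref{eq:eso} hold, together with one of the following conditions:
\begin{enumerate}
\item[(i)] $\delta:=1-\sqrt\alpha-(1-\underline p)\sqrt\beta>0$;
\item[(ii)] $\delta:=\min\bigl\{\frac1{15},\
\frac12\bigl(1-\frac52\bar p-\Psi((1+2\bar q)\alpha,\beta)\bigr)\bigr\}>0$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:uniform}
Consider the setting of \cite{XL}: $|S|=s$, $|T|=r$, uniform inclusion probabilities and
scalar step sizes. Taking $S$ and $T$ independent, we get
\[
\E\|\hat AP^{-1}I_Sx\|^2=\frac{\tau\sigma}{p^2q}\,\E\|I_TAI_Sx\|^2
\le\frac{\tau\sigma\Lambda_{r,s}^2}{p^2q}\,\E\|I_Sx\|^2=\gamma^2\|x\|^2,
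\]
and the dual side is symmetric. So $\alpha=\beta=\gamma^2$ is admissible, and
Assumption~\ref{ass:steps} holds if
\begin{equation}\label{eq:uniform}
\gamma<\frac1{2-p}\qquad\text{or}\qquad \gamma^2+2\gamma^4<\frac{1-\frac52p}{1+2q}.
\end{equation}
The first alternative is already strictly weaker than \cite[Assumption~3.3]{XL} for every
$p$ and $q$. When all primal blocks are updated, (i) becomes $\alpha<1$, which is the
condition for SPDHG in \cite{CERS}.
\end{remark}

\section{General Convex Convergence}\label{sec:convex}

Assumption~\ref{ass:basic} and \eqref{eq:eso} are in force throughout this section. We
first bound the cross terms in \eqref{eq:identity}, then build a Lyapunov function, and
finally derive the rate.

\subsection{The companion point}

Fix $\theta_1,\theta_2\in(0,1]$. The \emph{companion} of $z=(x,y)$ is the solution
$\tilde z=(\tilde x(z),\tilde y(z))$ of
\begin{equation}\label{eq:comp}
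\tilde x=\prox_{\theta_1g}\bigl(x+A^\top(\tilde y-(1+\theta_1)y)\bigr),\qquad
\tilde y=\prox_{\theta_2f^*}\bigl(y-A(\tilde x-(1+\theta_2)x)\bigr).
\end{equation}
With $\varphi(z)=\theta_1g(x)+\theta_2f^*(y)$, this system reads
\[
\tilde z=(I+\partial\varphi-J)^{-1}\bigl(x-(1+\theta_1)A^\top y,\ y+(1+\theta_2)Ax\bigr).
\]
The companion therefore exists and is unique. Note the sign in front of $J$. By
\eqref{eq:comp}, every saddle point is its own companion. We write
$(\tilde x^k,\tilde y^k)$ for the companion of $z^k$.

\begin{lemma}\label{lem:cross}
For all $k\ge0$,
\begin{align*}
\E_k\bigl[2\ip{a^k}{u^k}+2\ip{b^k}{v^k}-\|d^k\|^2\bigr]
\le{}&(1+\theta_1)\|a^k\|^2-\theta_1\|u^k\|^2+(1+\theta_2)[b^k]_k^2-\theta_2[v^k]_k^2\\
&+2\,\E_k\ip{a^k-a^{k+1}}{\tilde x^k-x^k}.
\end{align*}
\end{lemma}

\begin{proof}
We drop the index $k$ and put $\tilde u=\tilde x-x$ and $\tilde v=\tilde y-y$. By
\eqref{eq:comp},
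\[
A^\top\tilde v-\tilde u-\theta_1A^\top y\in\theta_1\partial g(\tilde x),\qquad
-A\tilde u-\tilde v+\theta_2Ax\in\theta_2\partial f^*(\tilde y).
\]
Compare these inclusions with \eqref{eq:opt}. Monotonicity of $\partial g$ and
$\partial f^*$ gives
\begin{equation}\label{eq:mono}
\begin{aligned}
\ip{\theta_1(a-u)+\tilde u}{u-\tilde u}&\ge\ip{A^\top\tilde v}{u-\tilde u},\\
\ip{\theta_2(b-v)+\tilde v}{v-\tilde v}&\ge-\ip{A\tilde u}{v-\tilde v}.
\end{aligned}
\end{equation}
The right-hand sides add up to $\ip{Au}{\tilde v}-\ip{A^\top v}{\tilde u}$. Expanding the
squares shows that
\begin{multline*}
2\ip au+2\ip{\theta_1(a-u)+\tilde u}{u-\tilde u}
=(1+\theta_1)\|a\|^2+(1-\theta_1)\|u\|^2+2\ip a{\tilde u}\\
-(1+\theta_1)\|a-u+\tilde u\|^2-(1-\theta_1)\|\tilde u\|^2 .
\end{multline*}
The last two terms are nonpositive because $\theta_1\le1$. The same identity holds for
$(\theta_2,b,v,\tilde v)$. Adding the two and using \eqref{eq:mono}, we obtain
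\begin{align*}
2\ip au+2\ip bv-\|d\|^2\le{}&(1+\theta_1)\|a\|^2-\theta_1\|u\|^2+(1+\theta_2)\|b\|^2-\theta_2\|v\|^2\\
&+2\ip{a+A^\top v}{\tilde u}+2\ip{b-Au}{\tilde v}.
\end{align*}
Since $\tilde u$ and $\tilde v$ are $\mathcal F_k$-measurable, the claim follows from
\eqref{eq:means}.
\end{proof}

The last term in Lemma~\ref{lem:cross} telescopes up to the movement of the companion in
one iteration. Lipschitz continuity alone would bound the resulting error by a multiple of
$\sqrt{\bar p+\bar q}$. Separability gives an error of order $\bar p+\bar q$.

\begin{lemma}\label{lem:move}
For all $z,z'\in\mathcal Z$,
\begin{equation}\label{eq:lip}
\|\tilde x(z')-\tilde x(z)\|\le(1+\|A\|)\|x'-x\|+(1+\theta_1)\|A\|\,\|y'-y\| .
\end{equation}
Moreover, for all $k\ge0$,
\begin{equation}\label{eq:move}
\E_k\ip{a^{k+1}}{\tilde x^{k+1}-\tilde x^k}
\le(1+\theta_1)\bar q\alpha\,[v^k]_k^2+\bar p\sqrt\beta\,(1+\sqrt\alpha)\,\|u^k\|\,[v^k]_k .
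\end{equation}
\end{lemma}

\begin{proof}
Let $w_1=A^\top(\tilde y-(1+\theta_1)y)$ and $w_2=-A(\tilde x-(1+\theta_2)x)$ be the shifts
in \eqref{eq:comp} at $z$. Primes denote the same objects at $z'$. We split
\[
\tilde x'-\tilde x=\omega_1+\chi_1,\qquad \tilde y'-\tilde y=\omega_2+\chi_2,
\]
where $\omega_1,\omega_2$ are the changes with the shifts held fixed:
\[
\omega_1=\prox_{\theta_1g}(x'+w_1)-\prox_{\theta_1g}(x+w_1),\qquad
\omega_2=\prox_{\theta_2f^*}(y'+w_2)-\prox_{\theta_2f^*}(y+w_2).
\]
Thus $\chi_1=\prox_{\theta_1g}(x'+w_1')-\prox_{\theta_1g}(x'+w_1)$, and similarly for
$\chi_2$. We have $w_1'-w_1=\phi_1+A^\top\chi_2$ and $w_2'-w_2=\phi_2-A\chi_1$, where
\[
\phi_1=-A^\top\bigl((1+\theta_1)(y'-y)-\omega_2\bigr),\qquad
\phi_2=A\bigl((1+\theta_2)(x'-x)-\omega_1\bigr).
\]
Apply \eqref{eq:firm} to $\chi_1$ and $\chi_2$ and add. The terms
$\pm\ip{A\chi_1}{\chi_2}$ cancel, and we get
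\[
\|\chi_1\|^2+\|\chi_2\|^2\le\ip{\chi_1}{\phi_1}+\ip{\chi_2}{\phi_2}.
\]
Hence $\|\chi_1\|^2\le\|\chi_1\|\|\phi_1\|+\frac14\|\phi_2\|^2$, which implies
\begin{equation}\label{eq:chi}
\|\chi_1\|\le\|\phi_1\|+\tfrac12\|\phi_2\| .
\end{equation}
By \eqref{eq:firm}, we have $\|\omega_1\|\le\|x'-x\|$,
$\|\phi_1\|\le(1+\theta_1)\|A\|\|y'-y\|$ and $\|\phi_2\|\le2\|A\|\|x'-x\|$. This proves
\eqref{eq:lip}.

Now let $z=z^k$ and $z'=z^{k+1}$. Define $\hat\omega_1,\hat\omega_2$ in the same way as
$\omega_1,\omega_2$, with $\hat z^{k+1}$ in place of $z'$. The proximal mappings act
blockwise, so
\[
\omega_1=I_{S^{k+1}}\hat\omega_1,\qquad
\phi_1=-A^\top I_{T^{k+1}}\bigl((1+\theta_1)v^k-\hat\omega_2\bigr),\qquad
\phi_2=AI_{S^{k+1}}\bigl((1+\theta_2)u^k-\hat\omega_1\bigr).
\]
The shifts $w_1,w_2$ depend only on $z^k$. Hence $\hat\omega_1$ is $\mathcal F_k$-measurable
and $\hat\omega_2$ is $\mathcal F_{k+1/2}$-measurable, so in each of the three expressions
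the projected vector is independent of the sampled set. By \eqref{eq:eso2} and
\eqref{eq:firm},
\[
[A\omega_1]_k\le\bar p\sqrt\beta\,\|u^k\|,\qquad
[\phi_1]_k\le(1+\theta_1)\bar q\sqrt\alpha\,[v^k]_k,\qquad
[\phi_2]_k\le2\bar p\sqrt\beta\,\|u^k\| .
\]
Since $\omega_1$ is $\mathcal F_{k+1/2}$-measurable, \eqref{eq:means} gives
\[
\E_k\ip{a^{k+1}}{\omega_1}=-\E_k\ip{v^k}{A\omega_1}\le\bar p\sqrt\beta\,\|u^k\|\,[v^k]_k .
\]
From $[a^{k+1}]_k\le\sqrt\alpha\,[v^k]_k$ and \eqref{eq:chi} we get
\[
\E_k\ip{a^{k+1}}{\chi_1}\le\sqrt\alpha\,[v^k]_k
\Bigl((1+\theta_1)\bar q\sqrt\alpha\,[v^k]_k+\bar p\sqrt\beta\,\|u^k\|\Bigr).
\]
The sum of the last two bounds is \eqref{eq:move}.
\end{proof}

\subsection{The Lyapunov function}

\begin{lemma}\label{lem:lyap}
Suppose Assumption~\ref{ass:steps} holds. There are $\kappa>0$ and a Lipschitz map
$\xi:\mathcal Z\to\mathcal X$, with $\xi(z^\star)=x^\star$ for all
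$z^\star\in\mathcal Z^\star$, such that
\[
V_k(z^\star):=\|z^k-z^\star\|_V^2+2\ip{a^k}{\xi(z^k)-x^\star}+\kappa\|a^k\|^2
\]
satisfies, for all $z^\star\in\mathcal Z^\star$ and $k\ge0$,
\begin{align}
\E_k\bigl[V_{k+1}(z^\star)+2\Xi_k+\delta\|d^k\|^2\bigr]&\le V_k(z^\star),\label{eq:descent}\\
\delta\|z^k-z^\star\|_V^2&\le V_k(z^\star).\label{eq:coercive}
\end{align}
\end{lemma}

\begin{proof}
Write $\mathcal D_k=\E_k[V_{k+1}(z^\star)+2\Xi_k]-V_k(z^\star)$.

\emph{Case (i).} Take $\xi(z)=x$ and $\kappa=\alpha^{-1/2}$. By Lemma~\ref{lem:identity} and
\eqref{eq:means},
\[
\mathcal D_k=\E_k\bigl[2\ip{a^k}{u^k}+2\ip{b^k-A(x^{k+1}-x^k)}{v^k}-\|d^k\|^2
+\kappa\|a^{k+1}\|^2-\kappa\|a^k\|^2\bigr].
\]
We have $2\ip{a^k}{u^k}\le\kappa\|a^k\|^2+\sqrt\alpha\|u^k\|^2$ and
$\kappa[a^{k+1}]_k^2\le\sqrt\alpha[v^k]_k^2$. Also
$b^k-A(x^{k+1}-x^k)=AP^{-1}I_{S^{k+1}}(I-P)u^k$, so by \eqref{eq:eso} the second term
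contributes at most $(1-\underline p)\sqrt\beta\,[d^k]_k^2$. This proves
\eqref{eq:descent}. Minimizing over $a^k$ gives
$V_k(z^\star)\ge\|z^k-z^\star\|_V^2-\sqrt\alpha\|x^k-x^\star\|^2$, which implies
\eqref{eq:coercive}.

\emph{Case (ii).} Put $\alpha'=(1+2\bar q)\alpha$ and $c=\frac12(1-\Psi(\alpha',\beta))$.
Then $\alpha',\beta<1$ and $c\ge\frac54\bar p+\delta$. Let $\theta_1,\theta_2$ solve
\begin{equation}\label{eq:theta}
\theta_1=(1+\theta_2)\beta+c,\qquad \theta_2=(1+\theta_1)\alpha'+c,
\end{equation}
that is,
\[
\theta_1=\frac{\beta+\alpha'\beta+c(1+\beta)}{1-\alpha'\beta},\qquad
\theta_2=\frac{\alpha'+\alpha'\beta+c(1+\alpha')}{1-\alpha'\beta}.
\]
Both numerators are at most $\Psi(\alpha',\beta)-\alpha'\beta+2c=1-\alpha'\beta$, so
$\theta_1,\theta_2\in(0,1]$. Take $\xi(z)=\tilde x(z)$ and $\kappa=1+\theta_1$.
Lemmas~\ref{lem:identity} and~\ref{lem:cross} give
\[
\mathcal D_k\le(1+\theta_1)[a^{k+1}]_k^2+(1+\theta_2)[b^k]_k^2-\theta_1\|u^k\|^2-\theta_2[v^k]_k^2
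+2\,\E_k\ip{a^{k+1}}{\tilde x^{k+1}-\tilde x^k}.
\]
Inserting \eqref{eq:eso}, \eqref{eq:move} and \eqref{eq:theta}, we obtain
\[
\mathcal D_k\le-c\,[d^k]_k^2+2\bar p\sqrt\beta\,(1+\sqrt\alpha)\,\|u^k\|\,[v^k]_k .
\]
The elementary inequality
\begin{equation}\label{eq:elem}
(1+t)^2\le\tfrac32(1+2t^2)
\end{equation}
shows that $\beta(1+\sqrt\alpha)^2\le\frac32(\beta+2\alpha\beta)\le\frac32<(\frac54)^2$.
Hence $\mathcal D_k\le-(c-\frac54\bar p)[d^k]_k^2$, which proves \eqref{eq:descent}.

For \eqref{eq:coercive}, let $t=\|A\|$. Minimize over $a^k$, and then use \eqref{eq:lip}
and the Cauchy--Schwarz inequality:
\begin{align*}
V_k(z^\star)&\ge\|z^k-z^\star\|_V^2-\frac{\|\tilde x^k-x^\star\|^2}{1+\theta_1}\\
&\ge\Bigl(1-\frac{\bar p(1+t)^2}{1+\theta_1}-\bar q(1+\theta_1)t^2\Bigr)\|z^k-z^\star\|_V^2 .
\end{align*}
Since $t^2\le\min\{\alpha,\beta\}$, we have $\theta_1\ge t^2$ and
$\frac52\bar p\le1-t^2-2t^4=(1+t^2)(1-2t^2)$. Together with \eqref{eq:elem} this gives
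\[
\frac{\bar p(1+t)^2}{1+\theta_1}\le\tfrac35(1-2t^2)(1+2t^2)\le\tfrac35 .
\]
By \eqref{eq:theta}, $\bar q(1+\theta_1)t^2\le\bar q\theta_2/(1+2\bar q)\le\frac13$. As
$1-\frac35-\frac13=\frac1{15}\ge\delta$, the proof is complete.
\end{proof}

\subsection{Ergodic $\mathcal O(1/K)$ rate and convergence of the iterates}

The following operator norm also appears in the bound of \cite{XL}:
\[
\Gamma:=\max\bigl\{\|Q^{1/2}\hat A(P^{-1/2}-P^{1/2})\|,\ \|(Q^{-1/2}-Q^{1/2})\hat AP^{1/2}\|\bigr\}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:steps} hold. Let
$z^\star\in\mathcal Z^\star$, let $B\subseteq\mathcal Z$ be nonempty and bounded, and put
$R_0=\|z^0-z^\star\|_V$ and $R_B=\sup_{z\in B}\|z-z^\star\|_V$. Then, for all $K\ge1$,
\begin{equation}\label{eq:rate}
\E\,G_B(Z^K)\le\frac1K\left[\Bigl(\frac1{\underline\pi}-1\Bigr)H(z^0,z^\star)+\frac{R_0^2}2
+\frac{4+2\Gamma}{\sqrt\delta}\,R_0R_B\right].
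\end{equation}
Moreover, $z^k$ converges almost surely to a random point of $\mathcal Z^\star$.
\end{theorem}

\begin{proof}
Since $a^0=0$, we have $V_0(z^\star)=R_0^2$, and Lemma~\ref{lem:lyap} gives
\begin{equation}\label{eq:sums}
\sup_k\E\|z^k-z^\star\|_V^2\le\frac{R_0^2}\delta,\qquad
\sum_{k\ge0}\E\|d^k\|^2\le\frac{R_0^2}\delta,\qquad
\sum_{k\ge0}\E\,\Xi_k\le\frac{R_0^2}2 .
\end{equation}

\emph{The rate.} It suffices to consider $z\in\dom h$. By \eqref{eq:Hsub},
$H(\hat z^{k+1},z)\le\Xi_k-\ip{\rho^k}{z-z^\star}$. By \eqref{eq:H},
\[
H(z^{k+1},z)-H(\hat z^{k+1},z)
=H(z^{k+1},z^\star)-H(\hat z^{k+1},z^\star)-\ip{J(z^{k+1}-\hat z^{k+1})}{z-z^\star}.
\]
Add these relations, sum over $k<K$, and use the convexity of $H(\cdot,z)$. This yields
\begin{equation}\label{eq:cert}
K\,H(Z^K,z)\le\mathcal E+\ip{\mathcal G}{z-z^\star},
\end{equation}
where the random variables
\begin{align*}
\mathcal E&=\sum_{k<K}\bigl[H(z^{k+1},z^\star)-H(\hat z^{k+1},z^\star)+\Xi_k\bigr],\\
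\mathcal G&=\sum_{k<K}\bigl[d^k-(a^k,b^k)-J(z^{k+1}-z^k)\bigr]
\end{align*}
do not depend on $z$.

Let $H_\ell\ge0$ be the part of $H(\cdot,z^\star)$ that belongs to a block $\ell$ with
inclusion probability $\pi_\ell$. Then
$\E H_\ell(z^{k+1})=(1-\pi_\ell)\E H_\ell(z^k)+\pi_\ell\E H_\ell(\hat z^{k+1})$, and so
\[
\sum_{k<K}\E\bigl[H_\ell(z^{k+1})-H_\ell(\hat z^{k+1})\bigr]
=\Bigl(\frac1{\pi_\ell}-1\Bigr)\bigl(H_\ell(z^0)-\E H_\ell(z^K)\bigr).
\]
With \eqref{eq:sums} this gives
$\E\,\mathcal E\le(1/\underline\pi-1)H(z^0,z^\star)+R_0^2/2$.

By \eqref{eq:ab}, $(a^{k+1},b^k)=-J\Pi^{-1}(z^{k+1}-z^k)$. Therefore
\[
\mathcal G=\bigl(\Pi^{-1}+J(\Pi^{-1}-I)\bigr)(z^K-z^0)+(a^K,0)
+\sum_{k<K}\bigl[d^k-\Pi^{-1}(z^{k+1}-z^k)\bigr].
\]
We bound the three terms in the norm $(\E\|\cdot\|_\Pi^2)^{1/2}$, using \eqref{eq:sums}.
The first is at most
$(1+\Gamma)(\E\|z^K-z^0\|_V^2)^{1/2}\le2(1+\Gamma)R_0/\sqrt\delta$. The second is at most
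$R_0/\sqrt\delta$, because $\E\|a^K\|^2\le\alpha\E\|v^{K-1}\|^2$ and $\alpha<1$. The third
is a sum of martingale differences, so its squared norm equals
$\sum_{k<K}\E\|d^k\|_{I-\Pi}^2\le R_0^2/\delta$. Hence
$\E\|\mathcal G\|_\Pi\le(4+2\Gamma)R_0/\sqrt\delta$. The norm $\|\cdot\|_\Pi$ is dual to
$\|\cdot\|_V$. Taking the supremum over $z\in B$ in \eqref{eq:cert}, and then the
expectation, proves \eqref{eq:rate}.

\emph{The iterates.} We use the stochastic quasi-Fej\'er argument of \cite{CoP,AFC}. For
each saddle point, $V_k(z^\star)$ is a nonnegative supermartingale, so it converges almost
surely. By \eqref{eq:coercive}, $(z^k)$ is almost surely bounded. By \eqref{eq:sums},
$d^k\to0$ almost surely, and hence $a^k,b^k,\rho^k\to0$. It follows that
$\|z^k-z^\star\|_V$ converges almost surely. On one event of probability one this holds for
all points of a countable dense subset of $\mathcal Z^\star$, and therefore for all points of
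$\mathcal Z^\star$. Since $\rho^k\in F(z^k+d^k)$ and $F$ has a closed graph, every cluster
point $z^\infty$ of $(z^k)$ lies in $\mathcal Z^\star$. The convergent sequence
$\|z^k-z^\infty\|_V$ then has limit zero.
\end{proof}

\section{Linear Convergence under Smoothed Quadratic Growth}\label{sec:linear}

\subsection{The growth condition}

The following condition is due to Fercoq \cite{Fer}. We need it only for the nearest
saddle point, whereas \cite[Definition~5.1]{XL} imposes it for every saddle point.

\begin{definition}
The smoothed gap has \emph{quadratic growth on} $\mathcal R\subseteq\mathcal Z$ if there are
$\mu,\zeta>0$ such that
\[
G_\mu(z,z^\star)\ge\zeta\,\dist_V(z,\mathcal Z^\star)^2\qquad\text{for all }z\in\mathcal R\cap\dom h,
\]
where $z^\star$ is the projection of $z$ onto $\mathcal Z^\star$ in the norm $\|\cdot\|_V$.
\end{definition}

See \cite{Fer} and \cite[Remark~5.2]{XL} for problem classes with this property, and
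\cite{Fer,DLY} for its relation to error bounds.

\subsection{Linear convergence without restarts}

Theorem~5.5 of \cite{XL} restarts the method with a period that depends on $\mu$ and
$\zeta$, and it assumes that the restart points stay in the set where growth holds. The next
result uses neither restarts nor an assumption on the trajectory. Its proof combines
Lemma~\ref{lem:lyap} with the argument of \cite{AFC} for SPDHG and a localization.

\begin{theorem}\label{thm:linear}
Suppose Assumptions~\ref{ass:basic} and~\ref{ass:steps} hold.
\begin{enumerate}
\item[(a)] If the smoothed gap has quadratic growth on $\mathcal Z$, then there is
$c\in(0,1)$ such that
$\E\,\dist_V(z^k,\mathcal Z^\star)^2\le\delta^{-1}(1-c)^k\dist_V(z^0,\mathcal Z^\star)^2$
for all $k$.
\item[(b)] If it has quadratic growth on every bounded set, then almost surely
$\limsup_{k\to\infty}\dist_V(z^k,\mathcal Z^\star)^{1/k}<1$.
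\end{enumerate}
\end{theorem}

\begin{proof}
Let $M=\infty$ in case (a), and let $M$ be any positive integer in case (b). The constants
$C$ below may depend on $M$, but not on $k$.

Let $\|z\|\le M$ and $z'=\prox_h(z-Jz)$. In case (b) the points $z'$ form a bounded set, so
in both cases the growth condition applies to them. We have $\rho:=(I-J)(z-z')\in F(z')$.
With $t=\dist_V(z',\mathcal Z^\star)$, the growth condition and \eqref{eq:Hsub} give
\[
\zeta t^2\le\|\rho\|_\Pi\,t+\frac{\|\rho\|_\Pi^2}{2\mu}.
\]
Hence $t\le C\|\rho\|$, and so $\dist_V(z,\mathcal Z^\star)\le C\|z-z'\|$. For $z=z^k$,
\eqref{eq:ab} and nonexpansiveness give $\|z-z'\|\le\|d^k\|+\|a^k\|+\|b^k\|$. Thus
\begin{equation}\label{eq:eb}
\dist_V(z^k,\mathcal Z^\star)^2\le C\bigl([d^k]_k^2+\|a^k\|^2\bigr)\qquad\text{if }\|z^k\|\le M .
\end{equation}

Put $U_k=\inf_{z^\star\in\mathcal Z^\star}V_k(z^\star)+\frac\delta2\|a^k\|^2$. By
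\eqref{eq:coercive} and the Lipschitz continuity of $\xi$,
\[
\delta\,\dist_V(z^k,\mathcal Z^\star)^2\le U_k\le C\bigl(\dist_V(z^k,\mathcal Z^\star)^2+\|a^k\|^2\bigr).
\]
By \eqref{eq:descent} and $[a^{k+1}]_k\le[d^k]_k$,
\[
\E_kU_{k+1}\le U_k-\tfrac\delta2\bigl([d^k]_k^2+\|a^k\|^2\bigr).
\]
Together with \eqref{eq:eb}, this gives $c=c(M)\in(0,1)$ such that
$\E_kU_{k+1}\le(1-c)U_k$ whenever $\|z^k\|\le M$. Since
$U_0=\dist_V(z^0,\mathcal Z^\star)^2$, part (a) follows.

For (b), let $\Omega_k$ be the event that $\|z^l\|\le M$ for all $l\le k$. By induction,
$\E[U_k\mathbf 1_{\Omega_k}]\le(1-c)^kU_0$. Hence
$\sum_k(1-c/2)^{-k}U_k\mathbf 1_{\Omega_k}$ has finite expectation, and $U_k$ decays
geometrically almost surely on $\bigcap_k\Omega_k$. The iterates are almost surely bounded
by Theorem~\ref{thm:main}, so the union of these events over $M$ has probability one.
\end{proof}

\section{Sharpness of the Step-Size Region}\label{sec:sharp}

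All examples in this section have $\tau=\sigma=1$ and sample one primal block and one dual
block uniformly. Thus $p=1/m$, $q=1/n$ and $\gamma=\Lambda_{1,1}\sqrt{mn}$, and the
samplings are of the kind considered in \cite{XL}.

Call an instance \emph{unstable} if $g=\frac\eta2\|\cdot\|^2$ and
$f^*=\frac\eta2\|\cdot\|^2$ for some $\eta>0$, and if for some starting point
\[
\limsup_{K\to\infty}\frac1K\log\E\,G_B(Z^K)>0
\]
for every bounded set $B$ that contains the unique saddle point $0$.

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha,\beta>0$ satisfy $\Psi(\alpha,\beta)>1$. Then there are unstable
instances that satisfy \eqref{eq:eso} and have $\min\{m,n\}$ arbitrarily large.
\item[(b)] Let $n\ge1$ and $\gamma_0>0$ satisfy $\gamma_0^2+(2+\frac1n)\gamma_0^4>1$. Then
there are unstable instances with $n$ dual blocks, arbitrarily large $m$, and
$\gamma<\gamma_0$.
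\end{enumerate}
\end{theorem}

For $\pi\in(0,1]$, let $\gamma^\star(\pi)$ be the supremum of all $\gamma_0$ with the
following property. In the setting of Remark~\ref{rem:uniform}, Assumption~\ref{ass:basic}
and the conditions $p,q\le\pi$ and $\gamma<\gamma_0$ imply $\E\,G_B(Z^K)\le C_B/K$, with
some finite $C_B$, for every $z^0\in\dom h$ and every bounded $B$.

\begin{corollary}\label{cor:constant}
For all $\pi\in(0,1]$,
\[
\frac1{\sqrt2}-\frac{9\pi}4\le\gamma^\star(\pi)\le\frac1{\sqrt2}-\frac\pi{50}.
\]
Moreover, $\frac12\le\gamma^\star(1)\le\bigl((\sqrt{13}-1)/6\bigr)^{1/2}<0.659$.
\end{corollary}

\begin{proof}
The function $\psi(\gamma)=\gamma^2+2\gamma^4$ satisfies $\psi(1/\sqrt2)=1$, and
$2\le\psi'\le\frac92$ on $[1/2,1/\sqrt2]$. Condition \eqref{eq:uniform} holds if
$\gamma\le\frac12$ or $\psi(\gamma)<1-\frac92\pi$. The lower bounds thus follow from
Theorem~\ref{thm:main}.

For the upper bounds, let $n=\lceil1/\pi\rceil\le2/\pi$, and let $t_n$ be the positive root
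of $\psi(t)+t^4/n=1$. Theorem~\ref{thm:sharp}(b) gives $\gamma^\star(\pi)\le t_n$. We have
$t_1^2=(\sqrt{13}-1)/6$ and $t_n^4\ge t_1^4>0.18$. Hence
$1/\sqrt2-t_n\ge\frac29t_n^4/n\ge\pi/50$.
\end{proof}

The next two subsections prove Theorem~\ref{thm:sharp}.

\subsection{Energy relations for bilinear problems}

Let $g=f^*=0$. We drop the index $k$ and mark the next iterate by $+$. The method is a
random linear recursion for the state $\mathbf s=(x,y,a)$:
\begin{equation}\label{eq:linrec}
\begin{aligned}
u&=a-A^\top y,& x^+&=x+I_Su,& b&=p^{-1}AI_Su,\\
v&=b+Ax,& y^+&=y+I_Tv,& a^+&=-q^{-1}A^\top I_Tv .
\end{aligned}
\end{equation}
Below, $\E_k$ is the expectation over one step from a given state. For two quantities
$X,X'$ determined by the state and this step, write $X\simeq X'$ if there is a quadratic
form $C$ such that
\[
\E_k\bigl[X-X'+C(\mathbf s^+)-C(\mathbf s)\bigr]=0\qquad\text{for every state }\mathbf s .
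\]
Write $X\succeq X'$ if the same holds with $\ge$ in place of $=$. We call $C$ the
\emph{corrector}. Such relations can be added and chained, and their correctors add. For
example, $\|La\|^2\simeq\|La^+\|^2$ for every matrix $L$. Define
\[
W_0(\mathbf s):=\|z\|_V^2+2\ip ax,\qquad \Delta:=W_0(\mathbf s^+)-W_0(\mathbf s).
\]

\begin{lemma}\label{lem:relations}
For every matrix $L$ of suitable size,
\begin{gather}
\|Lu\|^2\simeq\|LA^\top y\|^2+(1+q)\|La\|^2,\qquad
\|Lv\|^2\simeq\|LAx\|^2+(1-p)\|Lb\|^2,\label{eq:R1}\\
\Delta\simeq(2+q)\|a\|^2+(1-p)(2-p)\|b\|^2-\|u\|^2-\|v\|^2,\label{eq:R2}\\
\tfrac pq\|u\|^2\succeq\|Ax\|^2,\qquad \tfrac qp\|v\|^2\succeq\|A^\top y\|^2 .\label{eq:R3}
\end{gather}
The correctors in \eqref{eq:R1} and \eqref{eq:R2} are combinations, with coefficients in
$[-1,1]$, of
\begin{equation}\label{eq:correctors}
p^{-1}\|LAx\|^2\qquad\text{and}\qquad q^{-1}\|L(A^\top y+qa)\|^2,
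\end{equation}
where $L=I$ for \eqref{eq:R2}. Those in \eqref{eq:R3} are combinations of these forms with
$L=I$ and of $\ip{Ax}y$, with coefficients that depend only on $p$ and $q$.
\end{lemma}

\begin{proof}
We have $Ax^+=Ax+pb$ and $A^\top y^++qa^+=A^\top y$. The increments of the two forms
\eqref{eq:correctors} therefore give
\begin{equation}\label{eq:R0}
2\ip{LAx}{Lb}\simeq-p\|Lb\|^2,\qquad 2\ip{LA^\top y}{La}\simeq-q\|La\|^2 .
\end{equation}
Substituting $u=a-A^\top y$ and $v=b+Ax$ proves \eqref{eq:R1}. It also shows that
$2\ip au\simeq(2+q)\|a\|^2$ and $2\ip bv\simeq(2-p)\|b\|^2$.

The computation in Lemma~\ref{lem:identity} is valid from every state. We apply it with
$z^\star=0$, for which $\Xi_k=\ip{J\hat z^{k+1}}{\hat z^{k+1}}=0$. Since
$\E_k\ip{a^+}{x^+-x}=-p\,\E_k\ip bv$, we obtain
\[
\E_k\Delta=\E_k\bigl[2\ip au+2(1-p)\ip bv-\|u\|^2-\|v\|^2\bigr],
\]
and \eqref{eq:R2} follows.

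Finally, the expected increment of $\ip{Ax}y$ is $p\ip u{A^\top y}+q\,\E_k\ip{Ax+pb}{v}$.
By \eqref{eq:R0}, this gives
\[
q\Bigl(\|Ax\|^2+\frac{p(1-p)}2\|b\|^2\Bigr)\simeq p\Bigl(\|A^\top y\|^2+\frac q2\|a\|^2\Bigr).
\]
Together with \eqref{eq:R1} for $L=I$, this implies both relations in \eqref{eq:R3}.
\end{proof}

\subsection{Unstable instances}

The examples have a few large singular values, which amplify the sampling noise, and many
small ones, in which the energy accumulates.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $N$ be a power of two, and let $O$ be an orthogonal $N\times N$ matrix with entries
$\pm N^{-1/2}$ (a normalized Hadamard matrix).

\emph{Step 1: many primal blocks.}
Let $n<N\le m$, $\alpha_0>0$ and $\beta_0=\alpha_0m/N$. Let $D$ be an $N\times N$ diagonal
matrix with $n$ entries equal to $\sqrt{\alpha_0/n}$ and the others equal to
$\epsilon\in(0,\sqrt{\alpha_0/n})$. Put
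\[
A=[\,DO\ \ 0\,]\in\R^{N\times m}.
\]
Each column is a primal block. The rows are grouped into $n$ dual blocks, each containing
exactly one of the large entries of $D$.

The last $m-N$ primal coordinates start at zero and remain zero, so we omit them from the
state. On the remaining coordinates $A=DO$ is invertible. Every column of $D^lO$ has
squared norm $\tr(D^{2l})/N$, and therefore
\begin{equation}\label{eq:moments}
\begin{gathered}
\E_k\|b\|^2=\frac mN\tr(D^2)\|u\|^2\ge\beta_0\|u\|^2,\qquad
\E_k\|a^+\|^2=n\,\E_k\|Dv\|^2,\\
n\,\E_k\|Db\|^2=\frac{mn}N\tr(D^4)\|u\|^2\ge\alpha_0\beta_0\|u\|^2 .
\end{gathered}
\end{equation}
The same computation shows that \eqref{eq:eso} holds with the constants $\alpha_0$ and
$\beta_0+m\epsilon^2$. Each block satisfies $\|A_{ij}\|^2\le\alpha_0/(nN)+\epsilon^2$, so
$\gamma^2\le\beta_0+mn\epsilon^2$.

By \eqref{eq:moments} and \eqref{eq:R1} with $L=D$,
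\[
\|a\|^2\simeq\|a^+\|^2\simeq n\|Dv\|^2\succeq(1-p)\,n\|Db\|^2\succeq(1-p)\alpha_0\beta_0\|u\|^2 .
\]
We eliminate $\|v\|^2$ from \eqref{eq:R2} by \eqref{eq:R1}, and then use \eqref{eq:R3}:
\[
\Delta\simeq(2+q)\|a\|^2+(1-p)^2\|b\|^2-\|u\|^2-\|Ax\|^2\succeq c_1\|u\|^2,
\]
where
\[
c_1:=(1-p)^2\beta_0+(1-p)(2+q)\alpha_0\beta_0-1-\frac pq .
\]
By \eqref{eq:R1} and \eqref{eq:R3}, $\|u\|^2\succeq\|A^\top y\|^2+\|a\|^2$ and, as
$p\le q$, also $\|u\|^2\succeq\|Ax\|^2$. So if $c_1>0$, there is $c>0$, independent of
$\epsilon$, such that
\begin{equation}\label{eq:growth}
\Delta\succeq c\bigl(\|Ax\|^2+\|A^\top y\|^2+\|a\|^2\bigr).
\end{equation}

\emph{Step 2: many dual blocks.}
We transpose the construction. Let $m<N\le n$, $\beta_0>0$ and $\alpha_0=\beta_0n/N$. Now
$D$ has $m$ entries equal to $\sqrt{\beta_0/m}$ and the others equal to
$\epsilon\in(0,\sqrt{\beta_0/m})$, and $A^\top=[\,DO\ \ 0\,]\in\R^{N\times n}$. The dual
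blocks are scalar, and each primal block contains one large entry of $D$. We omit the last
$n-N$ dual coordinates from the state. Here \eqref{eq:eso} holds with the constants
$\alpha_0+n\epsilon^2$ and $\beta_0$.

The transposed form of \eqref{eq:moments}, together with \eqref{eq:R1}, gives
$\|a\|^2\simeq\|a^+\|^2\succeq\alpha_0\|v\|^2$ and
\[
\|b\|^2\simeq m\|Du\|^2\succeq m\|Da\|^2\simeq m\|Da^+\|^2\succeq\alpha_0\beta_0\|v\|^2 .
\]
We eliminate $\|u\|^2$ from \eqref{eq:R2} by \eqref{eq:R1}, and then use \eqref{eq:R3}:
\[
\Delta\simeq\|a\|^2+(1-p)(2-p)\|b\|^2-\|v\|^2-\|A^\top y\|^2\succeq c_2\|v\|^2,
\]
where
\[
c_2:=\alpha_0+(1-p)(2-p)\alpha_0\beta_0-1-\frac qp .
\]
We also have $\|v\|^2\succeq\|Ax\|^2$ and $\|v\|^2\succeq\|A^\top y\|^2$, and
$(\alpha_0+1)\|v\|^2\succeq\|a\|^2$ when $n\epsilon^2\le1$. So $c_2>0$ again implies
\eqref{eq:growth}.

\emph{Step 3: from \eqref{eq:growth} to instability.}
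Let $C$ be the corrector in \eqref{eq:growth}, and put $W=W_0+C$. Since $A$ is invertible on
the retained coordinates, the quadratic form
\begin{equation}\label{eq:driftform}
\mathbf s\mapsto\E_kW(\mathbf s^+)-W(\mathbf s)
\end{equation}
is positive definite. The form $C$ is a combination of the forms \eqref{eq:correctors},
$\|La\|^2$ and $\ip{Ax}y$, with $L\in\{I,D\}$ and with coefficients independent of
$\epsilon$. Choose a unit vector $x^0$ with $\|Ax^0\|=\epsilon$, and let
$\mathbf s^0=(x^0,0,0)$. Then $W(\mathbf s^0)=1/p+\mathcal O(\epsilon^2)$. Fix any $\epsilon$
so small that $W(\mathbf s^0)>0$.

Now replace $g$ and $f^*$ by $\frac\eta2\|\cdot\|^2$. The omitted coordinates still remain
zero. The method is still a linear recursion for $\mathbf s$, and its finitely many random
matrices depend continuously on $\eta\ge0$. Hence, for small $\eta>0$, the form
\eqref{eq:driftform} remains positive definite, and so it dominates $c'W$ for some $c'>0$.
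Thus
\[
\E\,W(\mathbf s^k)\ge(1+c')^kW(\mathbf s^0).
\]
The state $\mathbf s^k$ is a fixed linear function of $(z^k,z^{k-1})$, and
$z^k=kZ^k-(k-1)Z^{k-1}$. Consequently there is $c''>0$ such that
\[
\max_{0\le l\le2}\E\|Z^{k-l}\|^2\ge c''k^{-2}(1+c')^k\qquad(k\ge3).
\]
If $0\in B$, then $G_B(Z)\ge H(Z,0)=\frac\eta2\|Z\|^2$. The instance is therefore unstable.

\emph{Step 4: choice of the parameters.}
For (a), suppose first that $\beta\ge\alpha$. Choose $\alpha_0<\alpha$ and a dyadic
rational $t\ge1$ such that $\beta_0=t\alpha_0<\beta$ and $\beta_0+2\alpha_0\beta_0>1$. In
Step~1 take any $n$, and put $m=tN$. As $N\to\infty$,
\begin{equation}\label{eq:c1limit}
c_1\to\beta_0+\Bigl(2+\frac1n\Bigr)\alpha_0\beta_0-1>0 .
\end{equation}
Fix a large $N$, and then $\epsilon$ so small that also $\beta_0+m\epsilon^2\le\beta$.

If $\alpha>\beta$, choose $\beta_0<\beta$ and a dyadic rational $t\ge1$ such that
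$\alpha_0=t\beta_0<\alpha$ and $\alpha_0+2\alpha_0\beta_0>1$. In Step~2 put $n=tN$. Taking
first $m$ large and then $N$ large makes $c_2>0$. Then take $\epsilon$ so small that also
$\alpha_0+n\epsilon^2\le\alpha$.

For (b), use Step~1 with $m=N$ and with $\alpha_0=\beta_0<\gamma_0^2$ so close to
$\gamma_0^2$ that \eqref{eq:c1limit} holds. Fix a large $N$, and then $\epsilon$ so small
that also $\beta_0+mn\epsilon^2<\gamma_0^2$.
\end{proof}

\subsection{Almost sure divergence below $\gamma=1$}

Theorem~\ref{thm:sharp} concerns expectations, as does the rate \eqref{eq:rate}. For larger
step sizes the failure occurs on almost every run. With $\gamma=0.99$, the step sizes in
the next result are exactly those of the rule $\tau=0.99p/\Lambda_{r,s}$,
$\sigma=0.99q/\Lambda_{r,s}$ from \cite[Section~6]{XL}.

\begin{proposition}\label{prop:as}
Let $\sqrt3/2<\gamma<1$, and let $N$ be a sufficiently large power of two. Take $m=n=N$
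scalar blocks, $g=f^*=0$ and $A=\gamma N^{-1/2}O$, with $O$ a normalized Hadamard matrix.
Then \eqref{eq:gamma} holds, and for every $z^0\ne0$,
\[
\liminf_{k\to\infty}\frac1k\log\|z^k\|>0\qquad\text{almost surely.}
\]
\end{proposition}

\begin{proof}
All entries of $A$ have modulus $\gamma/N$, which gives \eqref{eq:gamma}. Put
$\lambda=\gamma N^{-1/2}$ and $e=\lambda^2\|z\|^2+\|a\|^2$. The symbols
$\mathcal O(\cdot)$ and $o(1)$ refer to $N\to\infty$ and depend only on $\gamma$. Let $j$
and $i$ be the sampled primal and dual indices.

\emph{Pathwise bounds.}
All entries of $b$ have modulus $\gamma|u_j|$, and all entries of $a^+$ have modulus
$\gamma|v_i|$. Along the trajectory we thus have $\|a\|_\infty=N^{-1/2}\|a\|$ and
$\|b\|_\infty=N^{-1/2}\|b\|$. By \eqref{eq:linrec},
\begin{equation}\label{eq:sup}
\|u\|_\infty\le\lambda\|y\|+\|a\|_\infty,\qquad \|v\|_\infty\le\lambda\|x\|+\|b\|_\infty,
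\end{equation}
and so $\|a^+\|_\infty\le2\lambda\|z\|+\gamma^2\|a\|_\infty$.

Let $C_0=3/(1-\gamma^2)$, and suppose that $\|a\|_\infty\le C_0\lambda\|z\|$. Then
$\|u\|_\infty$, $\|v\|_\infty$ and $\|z^+-z\|$ are $\mathcal O(\lambda\|z\|)$. For large $N$
it follows that
\[
\|a^+\|_\infty\le(C_0-1)\lambda\|z\|\le C_0\lambda\|z^+\| .
\]
Since $a^0=0$, these bounds hold at every step. In particular, $z\ne0$ and
$\|a\|=\mathcal O(\|z\|)$.

\emph{Drift.}
We have $\E_k\|b\|^2=\gamma^2\|u\|^2$ and $\E_k\|a^+\|^2=\gamma^2\E_k\|v\|^2$, and all these
quantities are $\mathcal O(e)$. Thus $\|a\|^2+\|b\|^2\simeq\gamma^2\|d\|^2$. By
\eqref{eq:R1} and \eqref{eq:R2},
\[
(1-\gamma^2)\|d\|^2\simeq\lambda^2\|z\|^2+\mathcal O(e/N),\qquad
\Delta\simeq(2\gamma^2-1)\|d\|^2+\mathcal O(e/N),\qquad \|d\|^2\succeq e .
\]
The correctors used here are bounded combinations of $\|a\|^2$ and of the forms
\eqref{eq:correctors} with $L=I$. Their matrices have norm $\mathcal O(1)$, because
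$N\lambda^2<1$. Since $2\gamma^2-1=2(1-\gamma^2)+(4\gamma^2-3)$, there is a quadratic form
$W(\mathbf s)=N\|z\|^2+W'(\mathbf s)$, with $W'$ of norm $\mathcal O(1)$, such that
\begin{equation}\label{eq:asdrift}
\E_kW^+-W\ge2\lambda^2\|z\|^2+\bigl(4\gamma^2-3-o(1)\bigr)e .
\end{equation}
Along the trajectory, $W=(1+o(1))N\|z\|^2$ and $W^+/W=1+o(1)$.

\emph{Fluctuation.}
We have
\[
W^+-W=N\bigl(2x_ju_j+2y_iv_i+u_j^2+v_i^2\bigr)
+\mathcal O\bigl(\|z\|(\|a\|+\|a^+\|+\|z^+-z\|)\bigr).
\]
By \eqref{eq:sup}, both $[x_ju_j]_k$ and $[y_iv_i]_k$ are at most
$N^{-1/2}\lambda\|x\|\|y\|+\mathcal O(\|z\|\sqrt e/N)$. By the pathwise bounds,
$[u_j^2]_k$ and $[v_i^2]_k$ are $\mathcal O(\|z\|\sqrt e/N)$. Using
$2\|x\|\|y\|\le\|z\|^2$, we get
$[W^+-W]_k\le2\sqrt N\lambda\|z\|^2+\mathcal O(\|z\|\sqrt e)$. Hence
\begin{equation}\label{eq:asvar}
\frac{\E_k(W^+-W)^2}{2W}\le2\lambda^2\|z\|^2+o(1)\,e .
\end{equation}

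\emph{Conclusion.}
For $t=o(1)$ we have $\log(1+t)\ge t-(\frac12+o(1))t^2$. Since $4\gamma^2>3$,
\eqref{eq:asdrift} and \eqref{eq:asvar} give, for large $N$,
\[
\E_k\log\frac{W^+}W\ge\bigl(4\gamma^2-3-o(1)\bigr)\frac eW\ge\frac c{N^2}
\]
with some $c>0$. The increments of $\log W(\mathbf s^k)$ are bounded. The strong law for
bounded martingale differences therefore gives
$\liminf_kk^{-1}\log W(\mathbf s^k)\ge c/N^2$ almost surely. As $W\le2N\|z\|^2$, the claim
follows.
\end{proof}

\section{Conclusion}

As the sampling probabilities tend to zero, the step-size region on which DSPDHG has an
$\mathcal O(1/K)$ expected gap for all convex problems is, up to its boundary,
$\max\{\alpha,\beta\}+2\alpha\beta<1$. In the normalization of Xiao and Liu, the constant
$1/2$ can be raised to $1/\sqrt2-\mathcal O(p+q)$. Both the limit and the linear order of the
correction are optimal, and the constant $1$ of the one-sided methods is not valid. The
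same step sizes give almost sure convergence of the iterates and, under quadratic growth,
linear convergence without restarts.

Two questions remain open. The first is the exact threshold for fixed $p$ and $q$; in
particular, the best constant valid for all $p$ and $q$ is only located in $[0.5,0.659]$.
The second is whether almost sure divergence occurs for every $\gamma>1/\sqrt2$.

\end{document}
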